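# A T^{2/3} Regret Barrier and an Exponentially Long Trap for CSV-Learning with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free average reward algorithms usually subtract a shifting value from the rewards. CSV-learning (Yang et al. 2016) fixes this value using prior knowledge of the optimal average reward, and then acts greedily. This paper bounds what the tabular algorithm can achieve with a constant learning rate and a constant initial table. We construct ergodic MDPs with two policies, $N$ state-action pairs and bias span at most $H$ on which the regret is $\Omega((NH^2\log N)^{1/3}T^{2/3})$, for every learning rate and every shifting value allowed by Yang et al. The bound holds for large $N$ and $H$ and for $(N+H)^{22}\le T\le\exp(c\min\{H,\sqrt N\})$. In this range an upper bound matches it, logarithm included, when $T$ is polynomial in $N$. The cause is a trap. On suitable instances, every learning rate above a polynomially small threshold loses 90% of the optimal expected reward for $e^{\Omega(N)}$ steps.

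## Introduction

In average reward reinforcement learning, an agent interacts with a Markov decision process (MDP) that never resets. Its performance is measured by its regret against the optimal average reward $\rho^*$. Model-based algorithms such as UCRL2 have regret $\tilde O(\sqrt T)$ after $T$ steps (Jaksch, Ortner, and Auer 2010).

Yang et al. (2016) proposed a simple model-free alternative, CSV-learning, for tasks in which $\rho^*$ is roughly known. It subtracts a constant shifting value (CSV) $\hat\rho$ from every reward and always takes a greedy action. A policy that earns less than $\hat\rho$ sees its Q-values fall and is abandoned. They argued that a CSV between the best and second-best average rewards leads to the optimal policy, and the algorithm outperformed UCRL2 in their experiments. They gave no rate.

This paper asks how good a rate is possible, for a constant learning rate and a constant initial table. We construct *lottery MDPs*, in which the only decision is whether to buy a slightly favorable ticket. With a small learning rate, the agent is slow to learn the value of the prize. With a larger one, it is trapped on the wrong action. No learning rate avoids both problems, even if $\rho^*$ is known exactly.

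The result is a lower bound of order $(NH^2\log N)^{1/3}T^{2/3}$ in the range stated in the abstract (Theorem 3). A short complementary analysis gives the same expression, with $\log T$ in place of $\log N$, as an upper bound (Theorem 4). We also give, for each constant learning rate, a three-state MDP on which the policy does not converge to the optimum (Theorem 1). The constants in the regret lower bounds are very large and have not been optimized.

## Preliminaries and Related Work

This section fixes the notation and reviews the closest results.

We consider finite MDPs with deterministic rewards $r(s,a)\in[-1,1]$ and $N$ state-action pairs. Action sets may depend on the state. An MDP has *span at most $H$* if some $h$ with values in $[0,H]$ solves

$$\rho^*+h(s)=\max_a\Big(r(s,a)+\sum_{s'}P(s,a,s')h(s')\Big).\tag{1}$$

The regret is $\mathrm{Reg}(T)=T\rho^*-E\sum_{t<T}r_t$, where $r_t=r(s_t,a_t)$.

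Let $V_t(s)=\max_aQ_t(s,a)$. CSV-learning takes a greedy action $a_t$ and updates only the visited pair:

$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(r_t-\hat\rho+V_t(s_{t+1})\big).\tag{2}$$

The learning rate $\alpha\in(0,1]$ is constant. Ties are broken by any rule based on the history and independent randomness. We take $Q_0\equiv0$, since every constant initial table produces the same actions. We call $\hat\rho$ *admissible* if it meets the condition of Yang et al., namely $\max_{\pi\ne\pi^*}\rho^\pi<\hat\rho\le\rho^*$ over deterministic stationary policies.

**Known reward levels.** In bandits, a known level between the two best means permits bounded regret (Bubeck, Perchet, and Rigollet 2013). With one state, Eq. 2 gives the satisficing rule studied by Tamatsukuri and Takahashi (2019). For MDPs, Hajiabolhassan and Ortner (2025) obtain constant regret relative to a level below $\rho^*$, using a different algorithm.

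**Lower bounds for Q-learning.** The $\epsilon$-greedy rule is exponentially slow on combination locks (see Jin et al. 2018), where the reward is hard to reach. Our MDPs have a single decision and linear diameter. Li et al. (2024) prove that discounted Q-learning under fixed sampling is suboptimal by a polynomial factor, owing to overestimation.

**The hot stove effect.** Adaptive learners tend to abandon risky actions after bad luck (Denrell and March 2001). Vivanti (2021) observed this for Q-learning, and Haupt and Narayanan (2026) analyzed it for $\epsilon$-greedy bandit learning. Our construction starts from this idea. An admissible CSV should counteract the effect, because it keeps lowering the value of the safe action. We show when this remedy fails and for how long.

Table 1 compares regret bounds, with $S$ states, $A$ actions and diameter $D$. We know of no published regret bound for CSV-learning in MDPs with more than one state.

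*Table 1: Leading terms of regret bounds, without logarithms.*

| Algorithm | Model-free | Uses $\rho^*$ | Regret |
|---|---|---|---|
| UCRL2 (Jaksch, Ortner, and Auer 2010) | no | no | $O(DS\sqrt{AT})$ |
| FOCUS (Zamir, Zurek, and Chen 2026) | no | no | $O(\sqrt{HSAT})$ |
| Optimistic Q-learning (Wei et al. 2020) | yes | no | $O(H(SA)^{1/3}T^{2/3})$ |
| UCB-AVG (Zhang and Xie 2023) | yes | no | $O(S^5A^2H\sqrt T)$ |
| Best-tuned CSV-learning (in the range of Corollary 1) | yes | yes | $\Theta((NH^2)^{1/3}T^{2/3})$ |

## Our Construction

In this section we define the lottery MDP and derive two properties of the Q-table on it. The second already yields a failure of convergence.

### The lottery MDP

**Definition 1** (Lottery MDP). *Let $n\ge1$, $H\ge2$ and $0<g\le1/4$. Put $M=n+H$, $p=1/H$ and $\eta=ge^{-2M}$. The MDP $\mathcal L(n,H,g)$ has a starting state $\mathsf d$, a jackpot $\mathsf j$ and leaves $1,\dots,n$.*

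| State | Action | Reward | Next state |
|---|---|---|---|
| $\mathsf d$ | pass | $0$ | $\mathsf j$ with probability $\eta$, otherwise a uniform leaf |
| $\mathsf d$ | buy | $g-1$ | $\mathsf j$ with probability $p$, otherwise a uniform leaf |
| $\mathsf j$ | single action | $1$ | $\mathsf j$ with probability $1-p$, otherwise a uniform leaf |
| leaf | single action | $0$ | $\mathsf d$ |

There are $N=n+4$ pairs, and the diameter is $O(M)$. Both policies give irreducible, aperiodic chains, as Yang et al. assume. This is the only purpose of $\eta$.

A *round* runs from one visit to $\mathsf d$ to the next. A buy round has mean reward $g$ and mean length 3, so $\rho^*=g/3$. Passing has average reward $\eta H/(2+\eta H)$. Eq. 1 is solved by $h=0$ on the leaves, $h(\mathsf d)=\rho^*$ and $h(\mathsf j)=H(1-\rho^*)$, so the span is at most $H$.

On this MDP we always assume $0\le\hat\rho\le g/2$, which covers every admissible CSV.

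The terminating condition of Yang et al. requires $V_t(s')-V_t(s)+r(s,\pi_t(s))\ge\hat\rho$ on every transition of the greedy policy $\pi_t$. Summing it around a cycle $\mathsf d\to i\to\mathsf d$ gives $0\ge2\hat\rho$. Hence it never holds for an admissible CSV, and the learning loop runs forever.

### The Q-table from round to round

At the start of a round, write

$$x=Q(\mathsf d,\text{buy}),\quad y=Q(\mathsf d,\text{pass}),\quad v=\max(x,y),\quad z=Q(\mathsf j)+\hat\rho,\quad w_i=Q(i)+\hat\rho.$$

A prime denotes the value after the round, and $\Delta$ denotes the change. Subscripts $j,k$ index rounds, starting from 0. Expectations of one-round quantities are conditional on the past and on the action chosen at $\mathsf d$.

Each round draws an independent triple: a uniform leaf $I$, a Bernoulli$(p)$ variable $J$, and a geometric variable $G\ge1$ with mean $H$. A stay in the jackpot consists of $G-1$ self-loops and one exit. Put $\Gamma=(1-\hat\rho)((1-\alpha)G+\alpha)\in[0,G]$. By Eq. 2, a buy round gives

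$$x'=x+\alpha\big(g-2\hat\rho-1+(1-J)w_I+Jz-x\big),\qquad z'=z+\alpha J(\Gamma+w_I-z).\tag{3}$$

The lemmas about this MDP concern the process with $\eta$ replaced by $0$, and the proofs of the theorems restore $\eta$. In that process, a pass round gives

$$y'=y+\alpha(w_I-2\hat\rho-y).\tag{4}$$

Every round ends with

$$w_I'=w_I+\alpha(v'-w_I).\tag{5}$$

Define the *floor* $m_k=\min_{j\le k}y_j$.

**Lemma 1.** *At the start of every round, $y,z,w_i\ge m$ and $m-\alpha\le\min(x,y)\le m$. The floor falls by at most $\alpha g$ per round. In a buy round $y=m$, and in a pass round $x\le y'+\alpha g$.*

*Proof.* Only the larger of $x,y$ is updated, so $\min(x,y)$ never increases. Hence $\min(x,y)\le m$. This gives $y=m$ in a buy round and $x\le m$ in a pass round.

The lower bounds hold initially, and we continue by induction. Eq. 3 gives $x'\ge m-\alpha$ and $z'\ge m$. Eq. 4 gives $y'\ge m-\alpha g$. Eq. 5 gives $w_I'\ge\min(w_I,y')\ge m'$. □

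The next lemma sums the table, a device used for deterministic problems by Koenig and Simmons (1993).

**Lemma 2.** *Let $\Phi=\min(x,y)+(1-\alpha)v+z+\sum_iw_i$. In a pass round, $\Delta\Phi\le0$. In a buy round, $\Delta\Phi=\alpha(g-2\hat\rho-1+J\Gamma)$, which has mean at most $\alpha(g-\alpha/2)$.*

*Proof.* Write $\Phi=x+y+z+\sum_iw_i-\alpha v$. By Eq. 5, the last two terms together change by $\alpha(v-w_I)$. Adding the change in Eq. 4, where $v=y$, gives $-2\alpha\hat\rho$. Adding the changes in Eq. 3, where $v=x$, gives the stated expression. Finally, $E[J\Gamma]\le1-\alpha(1-p)\le1-\alpha/2$. □

**Theorem 1.** *Let $g\le\alpha/4$ and let $\hat\rho$ be admissible. On $\mathcal L(n,H,g)$, CSV-learning almost surely passes infinitely often.*

*Proof.* Buy rounds do not involve $\eta$. Suppose that all rounds from some $k$ on are buy rounds. Then $y$ is constant and $x\ge y$. By Eqs. 3 and 5, $\min(y,z,w_1,\dots,w_n)$ does not decrease, so $\Phi$ is bounded below. But Lemma 2 and the strong law of large numbers give $\Phi\to-\infty$ almost surely on this event. The event therefore has probability zero for every $k$. □

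Taking $n=1$ gives three states. Thus the convergence claim in Theorem 2 of Yang et al., which is argued through a noiseless differential equation, fails when the learning rate is a constant.

## Regret Analysis

This section first treats learning rates far below those of Theorem 1, where a different mechanism operates. We then derive the lower bounds and show that they are tight.

### The trap

Informally, a losing streak pushes $x$ below $y$, where it stays frozen. The CSV then lowers $y$ until buying resumes. But $y$ follows the leaves, so all $n$ leaves come down with it, and the agent is back in the same relative position. To escape, its purchases must raise all the leaves before a fluctuation of $x$, of typical size $\sqrt{\alpha H}$, interrupts them.

Fix $C=13000$ and define the critical learning rate

$$\alpha_c=\frac{4Cg^2}{H\ln n}.$$

**Assumption 1.** *We have $n,H\ge n_0$, $g\le M^{-6}$ and $0\le\hat\rho\le g/2$. Here $n_0$ is a sufficiently large absolute constant, and in particular $\ln n_0\ge4C$.*

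We use a standard drift estimate in the style of Hajek (1982).

**Lemma 3.** *Let $Y_k$ be an adapted process with $Y_0\le b$, let $\tau$ be a stopping time, and let $\lambda>0$. Suppose that for $k<\tau$ the conditional mean of $e^{\lambda(Y_{k+1}-Y_k)}$ is at most 3, and is at most 1 when $Y_k\ge b$. Then $\Pr(Y_{\min(\tau,T)}\ge b+u)\le3Te^{-\lambda u}$ for $T\ge1$.*

*Proof.* The mean of $\exp(\lambda(Y_{\min(\tau,k)}-b))$ starts at no more than 1 and grows by at most 2 per step. Apply Markov's inequality. □

In Lemmas 4–8, Assumption 1 holds and $\alpha\le M^{-4}$. Put $\nu=\max(g,\sqrt{\alpha H})$. We repeatedly use

$$\alpha H\le\nu^2,\qquad \nu\le M^{-3/2},\qquad n\nu\le M^{-1/2},\qquad \alpha n^3\le M^{-1}.$$

There are two cases.

- In the *slow case*, $\alpha<\alpha_c$, so $\nu=g$. Set $\gamma=1$, $\bar Z=H/2$ and $\kappa=1/4$.
- In the *trap case*, $\alpha\ge\alpha_c$. Set $\gamma=\exp(-C\nu^2/(\alpha H))$, $\bar Z=H(1+8\nu)$ and $\kappa=\gamma\nu$. Then $\gamma\ge n^{-1/4}$, and $\gamma=e^{-C}$ if $\alpha\ge g^2/H$.

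Write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. Define $f$ and $\psi$ by $f(0)=\psi(0)=0$ and the derivatives

$$\dot f(s)=\gamma^{\min\{s^+/(32\nu),\,1\}},\qquad\dot\psi(s)=\min\{s^+/\nu,\,1\}.$$

The function $f$ is concave, has slopes in $[\gamma,1]$, and equals $s$ for $s\le0$. Also $s^+-\nu/2\le\psi(s)\le s^+$.

**Definition 2** (Potentials). *Let $X=x-y$, $W=\frac1n\sum_iw_i-y$ and $\epsilon=2/(\gamma n)$. Define*

$$U=y+f(X),\qquad F=W+\epsilon f(X),\qquad Z=z-x+\psi(X-\alpha).$$

*Let $\tau$ be the first round that starts with $F>4\nu$ or $Z>\bar Z$, and let $\sigma=\min(\tau,T)$.*

The potential $U$ is a risk-adjusted value of buying. The potentials $F$ and $Z$ control the heights of the leaves and of the jackpot. Initially $U=0$ and $F=Z=\hat\rho\le\nu$.

**Lemma 4.** *(a) We always have $Z\ge-\nu$. In a buy round before $\tau$,*

$$0\le W\le4\nu,\quad0\le X\le2n\nu,\quad0\le w_i-y\le4n\nu,\quad Z\le z-y\le Z+\nu.$$

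*(b) In such a round, put $\xi=\Delta x$ and $q=p(z-y)-1$. Then $-1\le q\le9\nu$ and*

$$\alpha(q-X)\le E\xi\le\alpha(5\nu+q-X).$$

*Moreover, $|\xi|\le2\alpha$ if $J=0$ and $|\xi|\le2\alpha H$ if $J=1$. Hence $E|\xi|\le4\alpha$ and $E\xi^2\le5\alpha\nu^2$.*

*(c) At the start of each round $k\le\tau$, the values $y,w_1,\dots,w_n$ lie in $[m,m+5n\nu]$.*

*Proof.* (a) The bounds on $\psi$ give $z-\min(x,y)-\nu\le Z\le z-\min(x,y)$. With Lemma 1, this proves both claims about $Z$. In a buy round, $w_i\ge y$ and $X\ge0$, while $4\nu\ge F\ge W+2X/n$. The other claims follow, using $w_i-y\le nW$.

(b) By Eq. 3,

$$\xi=\alpha\big(g-2\hat\rho-1+(1-J)(w_I-y)+J(z-y)-X\big).$$

Apply (a), together with $0\le g-2\hat\rho\le\nu$ and $0\le z-y\le H(1+8\nu)+\nu$.

(c) Let $j$ be the last buy round before $k$. By (a) and (b), just after round $j$ the values $v,w_i$ are at most $m_j+4n\nu$. Pass rounds do not increase $\max(v,w_1,\dots,w_n)$.

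If $k=j+1$, then $m_k=m_j$. Otherwise Lemma 1 gives $x_k=x_{j+1}\ge m_j-\alpha$ and $y_k\ge x_k-\alpha g$, so $m_k\ge\min(x_k,y_k)\ge m_j-2\alpha$. The claim follows. If there is no such $j$, the values are at most $\hat\rho$, while $x_k=0$ and $m_k\ge-\alpha g$. □

The next lemma is the key step. Buying is profitable, yet it lowers $U$ on average.

**Lemma 5.** *In a pass round, $\Delta U\le0$. In a buy round before $\tau$, we have $E\Delta U\le-\alpha\gamma(\nu+X/2)$ and $E\Delta U\le-\alpha\kappa$.*

*Proof.* In a pass round $U=x$, and $U'\le x$ because $f(s)\le s$. In a buy round, concavity gives

$$\Delta U=f(X+\xi)-f(X)\le\dot f(X)\xi.\tag{6}$$

If $Z\le H/2$, then $q\le\nu-1/2$, so $E\xi\le-\alpha(1/4+X)$. Both claims follow, and this settles the slow case.

In the trap case the first claim implies the second. Lemma 4 gives $E\xi\le\alpha(14\nu-X)$. If $X\ge30\nu$, this is at most $-\alpha(\nu+X/2)$, and Eq. 6 suffices.

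It remains to treat $Z>H/2$ and $X<30\nu$. On $J=1$,

$$\alpha H/3\le\alpha(H/2-1-X)\le\xi\le2\alpha H\le2\nu.$$

So $[X,X+\xi]\subset[0,32\nu]$. On this interval $\dot f(s)=e^{-\beta s}$, where $\beta=C\nu/(32\alpha H)$. Since $\beta\xi\le C\nu/16\le1$, on $J=1$ we have

$$\Delta U=\dot f(X)\frac{1-e^{-\beta\xi}}{\beta}\le\dot f(X)\Big(\xi-\frac{\beta\xi^2}3\Big).$$

Using Eq. 6 on $J=0$, we obtain

$$E\Delta U\le\dot f(X)\Big(E\xi-\frac{p\beta\alpha^2H^2}{27}\Big)\le\alpha\dot f(X)\Big(14\nu-X-\frac{C\nu}{864}\Big)\le-\alpha\gamma(\nu+X).\qquad\square$$

**Lemma 6.** $\Pr(F_\sigma>4\nu)\le3T\exp(-\gamma^2n/44)$.

*Proof.* We apply Lemma 3 with $b=3\nu$, $u=\nu$ and $\lambda=\gamma^2n/(44\nu)$. For $|s|\le1$ we have $e^s\le1+s+s^2\le3$. It therefore suffices to find, in each round before $\tau$, a variable $\Xi\ge\Delta F$ such that $\lambda|\Xi|\le1$, and such that $E\Xi+\lambda E\Xi^2\le0$ whenever $F\ge3\nu$.

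In a buy round take

$$\Xi=\Delta F=\frac\alpha n(v'-w_I)+\epsilon\Delta U.$$

Since $v'-w_I\le X+|\xi|$ and $E|\xi|\le\nu$, Lemma 5 gives

$$E\Xi\le\frac\alpha n(X+\nu)-\frac{2\alpha}n\Big(\nu+\frac X2\Big)=-\frac{\alpha\nu}n.$$

Also $|v'-w_I|\le1$, so $|\Xi|\le\epsilon(\alpha/2+|\xi|)\le3\epsilon\nu^2$. Hence $\lambda|\Xi|\le1$ and $\lambda E\Xi^2\le11\lambda\epsilon^2\alpha\nu^2=\alpha\nu/n$, as required.

In a pass round, write $F=\frac1n\sum_iw_i-(1+\epsilon)y+\epsilon U$. By Lemma 5 we may take

$$\Xi=\frac\alpha n(v'-w_I)-(1+\epsilon)\Delta y.$$

Lemma 4(c) gives $|v'-y|\le|\Delta y|\le6\alpha n\nu\le\nu$. As $\epsilon\le1$, we get $|\Xi|\le18\alpha n\nu$. Hence $\lambda|\Xi|\le1$ and $\lambda\Xi^2\le8\alpha^2n^3\nu\le2\alpha\nu$. If $F\ge3\nu$, then $W\ge3\nu$ because $X\le0$. In that case

$$E\Xi\le\frac\alpha n(\nu-W)-\alpha(W-\nu)\le-2\alpha\nu.\qquad\square$$

The jackpot is updated rarely, so its value lags behind the falling floor. We next show that this lag stays too small to rescue the agent.

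**Lemma 7.** *In a pass round, $\Delta Z=0$. In a buy round before $\tau$, $E\Delta Z\le3\alpha$. In the trap case, $\Pr(Z_\sigma>\bar Z)\le3Te^{-H/C_1}$ for an absolute constant $C_1\ge1$.*

*Proof.* In a pass round, $x$ and $z$ are fixed and $X,X'\le\alpha$, so $Z$ is fixed.

In a buy round let $\omega=1-\dot\psi(X-\alpha)\in[0,1]$. It vanishes for $X\ge\nu+\alpha$, so $\omega X\le2\nu$. Since $\dot\psi$ is $1/\nu$-Lipschitz,

$$\Delta Z\le\Delta z-\omega\xi+\xi^2/(2\nu).$$

By Eq. 3, $E\Delta z=\alpha p(E\Gamma+W-(z-y))\le\alpha(\nu-q)$. By Lemma 4(b), the other two terms have means at most $\alpha(2\nu+q^-)$ and $5\alpha\nu/2$. Therefore

$$E\Delta Z\le\alpha(6\nu-q+q^-).$$

This is at most $3\alpha$. If $Z\ge H(1+7\nu)$, then $q\ge7\nu$ and it is at most $-\alpha\nu$.

Next, $|\Delta Z|\le|\Delta z|+|\xi|\le\alpha(2+J(G+4H))$. We have $\alpha/\nu\le1/(2H)$, $\Pr(J=1)=1/H$ and $\Pr(G>Hs)\le e^{1-s}$. Hence, for an absolute constant $C_1\ge1$,

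$$E\big[(\Delta Z)^2e^{|\Delta Z|/\nu}\big]\le C_1\alpha^2H\le C_1\alpha\nu^2.$$

Take $\lambda=1/(C_1\nu)$. The inequality $e^s\le1+s+s^2e^{|s|}$ gives $Ee^{\lambda\Delta Z}\le1+\lambda(E\Delta Z+\alpha\nu)$. Lemma 3 now applies with $b=H(1+7\nu)$ and $u=H\nu$. □

Let $K_k$ be the number of buy rounds among the first $k$ rounds.

**Lemma 8.** $\kappa\,EK_\sigma\le1+\min\{gT,\ 4\nu T/n+5n\nu/\alpha\}$.

*Proof.* Lemma 5 gives $EU_\sigma\le-\alpha\kappa EK_\sigma$. Since $U\ge\min(x,y)\ge m-\alpha$,

$$\kappa EK_\sigma\le1-Em_\sigma/\alpha.$$

The first bound follows from $m_\sigma\ge-\alpha gT$.

For the second, let $\Psi=\sum_iw_i+(1-\alpha)y$, so that $\Psi_0\ge0$. Since $v'\ge y'$, Eq. 5 gives $\Delta\Psi\ge\alpha(y-w_I)+\Delta y$. The right side equals $-2\alpha\hat\rho$ in a pass round and has mean $-\alpha W$ in a buy round. Thus $E\Psi_\sigma\ge-4\alpha\nu T$. By Lemma 4(c), $\Psi_\sigma\le(n+1-\alpha)(m_\sigma+5n\nu)$. It follows that $Em_\sigma\ge-4\alpha\nu T/n-5n\nu$. □

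### Lower bounds

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Under Assumption 1, CSV-learning on $\mathcal L(n,H,g)$ has*

$$\mathrm{Reg}(T)\ge0.9\,\rho^*T$$

*whenever $T\ge g^{-3}$ and one of the following holds:*

1. *$\alpha<\alpha_c$ and $T\le\min\{10^{-4}nH/(\alpha g),\ e^{cn}\}$;*
2. *$\alpha\ge\alpha_c$ and $T\le\exp(c\min\{H,\sqrt n\})$;*
3. *$\alpha\ge g^2/H$ and $T\le\exp(c\min\{H,n\})$.*

*Proof.* Only the first reward of a round can be negative, so completing the round in progress at step $T$ cannot lower the total reward. At most $T$ rounds start in the first $T$ steps. A buy round has mean reward $g$ and a pass round has mean reward $\eta H$. Hence

$$E\sum_{t<T}r_t\le gEK_T+\eta HT.$$

For $T\le e^M$, the first $T$ rounds can be coupled with those of the process with $\eta=0$, except with probability $\eta T\le e^{-M}$. It suffices to prove $EK_T\le T/40$ for that process. The expected reward is then at most $gT(1/40+2e^{-M})\le0.1\rho^*T$.

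*Large learning rates.* Let $\alpha>M^{-4}$, so that $\alpha\ge4g$. We have $\Phi_0\le Mg\le\alpha$, and Lemma 2 gives $E\Phi_T\le\alpha-\alpha^2EK_T/4$. Lemma 1 gives $\Phi_T\ge(n+3)m_T-\alpha\ge-M\alpha gT-\alpha$. Since $T\ge M^{18}$,

$$EK_T\le\frac8\alpha+\frac{4MgT}\alpha\le8M^4+\frac{4T}M\le\frac T{40}.$$

For $\alpha\le M^{-4}$ we use

$$EK_T\le EK_\sigma+T\Pr(F_\sigma>4\nu)+T\Pr(Z_\sigma>\bar Z).\tag{7}$$

Take $c=\min\{e^{-2C}/88,\ 1/(2C_1)\}$. In the cases where they apply, the probability bounds of Lemmas 6 and 7 are then at most $0.001$, provided that $n_0$ is large.

*Trap case.* Here $n^2/\alpha\le M^4/g^2\le T$ and $\nu\ge\alpha$. By Lemma 8,

$$EK_\sigma\le\frac{4T}{\gamma n}+\frac{6n}{\gamma\alpha}\le\frac{10T}{\gamma n}\le10\,Tn^{-3/4}.$$

Eq. 7 gives the claim.

*Slow case.* Lemma 8 gives both $EK_\sigma\le4+4gT$ and

$$\alpha EK_\sigma\le4\alpha+16\alpha gT/n+20ng\le1+0.0016H.$$

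By Lemma 7, $EZ_\sigma\le\nu+3+0.0048H$. Markov's inequality for $Z_\sigma+\nu\ge0$ then gives $\Pr(Z_\sigma>H/2)\le0.01$. By Eq. 7, $EK_T\le4+4gT+0.011T\le T/40$. □

For example, take $H=n$ and $g=(2n)^{-6}$. The diameter and the inverse of the gap between the two policies are polynomial in $n$. Yet for every $\alpha\ge g^2/H$ and every admissible CSV, the algorithm earns at most a tenth of $\rho^*T$ in expectation, at all horizons $T$ from $g^{-3}$ to $e^{cn}$.

**Theorem 3.** *Let $n,H\ge n_0$ and $(n+H)^{22}\le T\le\exp(c\min\{H,\sqrt n\})$. Put $g=10^{-3}(nH^2\ln n/T)^{1/3}$. On $\mathcal L(n,H,g)$, for every $\alpha\in(0,1]$ and every $\hat\rho\in[0,g/2]$, including every admissible CSV,*

$$\mathrm{Reg}(T)\ge0.3\,gT=3\cdot10^{-4}\,(nH^2\ln n)^{1/3}\,T^{2/3}.$$

*For every other real $\hat\rho$, the regret is at least $g(T-1)/12$ on a one-state, two-action MDP with the same $\rho^*$.*

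*Proof.* Since $10^9\le nH^2\ln n\le M^4$, we have $T\ge g^{-3}$ and $g\le M^{-6}$. If $\alpha\ge\alpha_c$, case 2 of Theorem 2 applies. Otherwise case 1 applies, because

$$\frac{10^{-4}nH}{\alpha g}\ge\frac{nH^2\ln n}{5.2\cdot10^8\,g^3}\ge T.$$

For the last claim, take one state with rewards $g/3$ and $0$. Each play adds $\alpha(r-\hat\rho)$ to the value of the chosen action.

If $\hat\rho<0$, the first action tried is kept forever. For one of the two labelings it is the worse action with probability at least $1/2$, and the regret is at least $gT/6$.

If $\hat\rho>g/2$, let $k_1$ and $k_0$ count the plays of the better and the worse action. Greediness at the last play of the better action gives $(\hat\rho-g/3)(k_1-1)\le\hat\rho k_0$. Thus $k_1-1\le3k_0$, so $k_0\ge(T-1)/4$. □

On this lottery MDP, even tuning $\alpha$ and an admissible CSV with full knowledge of the model does not avoid the bound. UCRL2, which is not told $\rho^*$, has regret $\tilde O(M^2\sqrt T)$ there. Taking $H=n$ and $T=n^k$ with $k$ large also rules out every guarantee of the form $\mathrm{poly}(N,H)\,T^{2/3-\varepsilon}$ for constant-rate CSV-learning.

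### A matching upper bound

The proof below unrolls the update as in Jin et al. (2018). Its quadratic correction of $h$ is a form of the total variance argument (Azar, Munos, and Kappen 2013).

**Theorem 4.** *Consider any MDP of span at most $H$, where $H\ge1$. Let $T\ge\max(N,2)$, $\delta=\rho^*-\hat\rho\in(0,1]$ and $\alpha\le\delta^2/(57H\ln T)$. Then*

$$\mathrm{Reg}(T)\le2\delta T+3NH/\alpha+2.$$

*Proof.* Let $\pi$ attain the maximum in Eq. 1, and put $\tilde h=h+\delta h^2/(8H)\in[0,9H/8]$. Fix $s$, draw $s'$ from $P(s,\pi(s),\cdot)$, and let $\mathbb V_s$ be the variance of $h(s')$. Define

$$\zeta=r(s,\pi(s))-\hat\rho+\tilde h(s')-\tilde h(s),\qquad\mu_s=\frac\delta2+\frac{\delta\,\mathbb V_s}{8H}.$$

Eq. 1 gives $|Eh(s')-h(s)|\le2$, so $E[h(s')^2]-h(s)^2\ge\mathbb V_s-4H$. Therefore $E\zeta\ge\mu_s$. Since $\tilde h$ is a $5/4$-Lipschitz function of $h$, we have $\mathrm{Var}\,\zeta\le2\mathbb V_s$. We also have

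$$|\zeta-E\zeta|\le2H,\qquad\delta/2\le\mu_s\le7H/8,\qquad\mathbb V_s\le4H\mu_s^2/\delta^2.$$

Draw the successors of $(s,\pi(s))$ in advance, obtaining independent copies $\zeta_1,\zeta_2,\dots$. For a fixed $k$, the weights $b_i=\alpha(1-\alpha)^{k-i}$ satisfy $b_i\le\alpha$ and $\sum_{i\le k}b_i^2\le\alpha$. Bernstein's inequality gives

$$\Pr\Big(\sum_{i\le k}b_i(\zeta_i-E\zeta)<-\mu_s\Big)\le\exp\Big(\frac{-\mu_s^2}{4\alpha\mathbb V_s+4\alpha H\mu_s/3}\Big)\le\exp\Big(\frac{-\delta^2}{19\alpha H}\Big)\le T^{-3}.$$

So with probability at least $1-1/T$,

$$\sum_{i\le k}b_i\zeta_i\ge-(1-\alpha)^k\mu_s\quad\text{for all }s\text{ and all }k\le T.$$

We work on this event. Its complement contributes at most 2 to the regret.

We claim that $Q_t(s,\pi(s))-\tilde h(s)\ge-2H$ for all $s$ and all $t\le T$. Suppose this holds before time $t$. Then $V-\tilde h\ge-2H$ at those times. Unrolling the $k$ updates made so far to $(s,\pi(s))$ gives

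$$Q_t(s,\pi(s))-\tilde h(s)\ge-(1-\alpha)^k\Big(\frac{9H}8+\mu_s\Big)-\big(1-(1-\alpha)^k\big)2H\ge-2H.$$

The claim follows by induction, and so $V_t\ge-2H$. Only greedy entries are updated, and $r_t-\hat\rho\ge-2$. Hence every entry stays at least $-2H-2\alpha\ge-3H$.

Finally, let $\Lambda_t=\sum_{s,a}Q_t(s,a)-\alpha V_t(s_t)$. Each entry has a coefficient in $[0,1]$ in this sum, so $\Lambda_T\ge-3NH$. Also $\Lambda_0=0$. By Eq. 2,

$$\Lambda_{t+1}-\Lambda_t=\alpha(r_t-\hat\rho)+\alpha\big(V_t(s_{t+1})-V_{t+1}(s_{t+1})\big).$$

The last difference is zero unless $s_{t+1}=s_t$, in which case it is at most $2\alpha\le\delta$. Summing gives $\sum_{t<T}(\hat\rho-r_t)\le3NH/\alpha+\delta T$. Adding $\delta T$ completes the proof. □

**Corollary 1.** *Let $n,H,T$ be as in Theorem 3, and let $N=n+4$. Allow $\hat\rho$ and $\alpha$ to be any functions of $(\rho^*,N,H,T)$. Let $\mathcal R$ be the infimum, over these choices, of the worst-case regret of CSV-learning on MDPs with at most $N$ pairs and span at most $H$. Then, for an absolute constant $c'>0$,*

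$$c'\,(NH^2\ln N)^{1/3}T^{2/3}\le\mathcal R\le175\,(NH^2\ln T)^{1/3}T^{2/3}.$$

*Proof.* The MDPs in Theorem 3 share the same $\rho^*$, which gives the lower bound. For the upper bound, apply Theorem 4 with $\delta=(NH^2\ln T/T)^{1/3}\le1$ and $\alpha=\delta^2/(57H\ln T)$. □

The threshold $\alpha_c$ is also sharp up to a constant factor on the example $H=n$, $g=(2n)^{-6}$, for large $n$. Take $T=\lceil g^{-4}\rceil$ and $\hat\rho=0.99\rho^*$. The largest learning rate allowed by Theorem 4 is $\Theta(\alpha_c)$, and it gives regret at most $0.03\rho^*T$. By Theorem 2, every $\alpha\ge\alpha_c$ gives regret at least $0.9\rho^*T$.

## Conclusion

We have bounded how far CSV-learning can be improved by the choice of its shifting value and constant learning rate. In the range of Theorem 3, its best worst-case regret has order $(NH^2\log N)^{1/3}T^{2/3}$ for polynomial horizons, even when $\rho^*$ is known. The obstruction is the trap created by greedy sampling, which forces the learning rate down to order $g^2/(H\log N)$. The lower bounds do not cover decreasing learning rates, informed initial tables, or the limit $T\to\infty$ with $N$ and $H$ fixed.
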